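\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\hd}{\mathcal{H}}
\newcommand{\restr}{\mathbin{\llcorner}}
\newcommand{\E}{\tilde{\mathcal{E}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{A short proof of the lifting identity\\ for generalized branched transport costs of images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

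\begin{abstract}
Planar branched transport with sources and sinks on the domain boundary can be written as a Mumford--Shah-type problem for a scalar image of bounded variation.
For concave transportation costs, Dirks and Wirth proved that the energy of an image equals the supremal flux through its graph among smooth vector fields obeying a nonlocal constraint.
We give a short proof of their theorem.
One explicit formula for the vector fields handles jumps and diffuse variation together, so that no covering, localization or gluing is needed.
The proof works in every dimension and for every nonzero, non-decreasing, subadditive, lower semi-continuous cost that is finite and vanishes at zero.
We also shorten the proof of strong duality for the associated convex problem.
\end{abstract}

\section{Introduction}

In branched transport \cite{Xia,MSM} and its generalizations \cite{BW}, moving a mass $m$ over a unit distance costs $\tau(m)$ for a subadditive function $\tau$.
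Joint transport is thus rewarded, and the optimization problem is in general not convex.
Brancolini, Rossmanith and Wirth \cite{BRW} observed that in a convex planar domain $\Omega$ with sources and sinks on $\partial\Omega$, each mass flux is the rotated gradient of an image $u$ of bounded variation.
The corresponding image energy is
\[
\E(u)=\int_{S_u\cap\overline\Omega}\tau([u])\dd\hd^1+\tau'(0)\,|Du|(\overline\Omega\setminus S_u),
\]
with $S_u$ the discontinuity set and $[u]$ the jump height.

The passage from here to convex optimization rests on the \emph{lifting identity}
\begin{equation}\label{eq:lifting}
\E(u)=\sup_{\phi\in\K}\int_{\overline\Omega\times\R}\phi\cdot\dd D1_u ,
\end{equation}
in which $1_u$ is the characteristic function of the subgraph of $u$ and $\K$ is a convex set of smooth vector fields.
Together with a reduction to images of bounded range, it is the central analytical result of Dirks and Wirth \cite[Thm.~2.2]{DW}.
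The aim of this note is a simpler proof of that theorem.

\subsection{Existing approaches to the lifting identity}

The lifting and the inequality ``$\geq$'' in \eqref{eq:lifting} go back to Alberti, Bouchitt\'e and Dal Maso \cite{ABD}.
For the Mumford--Shah functional they also state equality, noting that a field can be chosen pointwise so as to saturate the constraints along the graph (see (1.6) in the arXiv version).
This observation concerns discontinuous fields, which are also the ones used in \cite{CP}.
For the duality theory, however, one needs fields that can be integrated by parts, and it is their smoothness that requires work.

The only complete proof of \eqref{eq:lifting} that we know of is the one in \cite{DW}.
It first reduces to costs that are linear near zero.
The jump set is then approximated by a $C^1$-manifold, which is covered by disjoint rotated squares using the Vitali--Besicovitch theorem.
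In each square a field is defined by projection onto the manifold, cut off, and mollified.
A second construction, based on Egorov's theorem and the coarea formula, treats the diffuse part of $Du$, and a further cutoff keeps the two constructions apart.

One could instead appeal to general principles for exchanging a supremum and an integral, such as that of Bouchitt\'e and Valadier \cite{BV} for families stable under partitions of unity.
The selection and gluing of locally good fields would then take place inside the cited theorem.

\subsection{Contributions of this work}

We show that there is no need to select or glue local fields.
The supremum in \eqref{eq:lifting} is already approached by the fields
\begin{equation}\label{eq:ansatz}
\phi(x,s)=\big(\tau_k'(s-w(x))\,\xi(x),\,0\big),
\end{equation}
where $\tau_k$ is a mollification of $\tau$ and $w,\xi$ are smooth with $|\xi|\leq1$.
Subadditivity makes these fields feasible for \emph{every} $w$ and $\xi$.
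Moreover, $\int_0^m\tau_k'=\tau_k(m)$ for all $m$, so a single profile, started at the lower end of a jump, fits all jump heights at once.
It only remains to let $w$ and $\xi$ converge almost everywhere to the right limits.
In detail, we obtain the following.
\begin{itemize}
\item Theorems~\ref{thm:identity} and~\ref{thm:range} contain all assertions of \cite[Thm.~2.2]{DW}, including both inequalities in \eqref{eq:lifting} and the attainment of the minima.
They hold on bounded Lipschitz domains in any dimension and for all costs in Definition~\ref{def:cost}, which need not be concave.
\item As a complement, Theorem~\ref{thm:duality} recovers the strong duality \cite[Thm.~2.3]{DW} from the minimax theorem.
\end{itemize}
No result of \cite{ABD,BRW,DW} is used in the proofs, but several ideas have precedents.
Lemma~\ref{lem:flux} is the known description of $D1_u$ (see \cite[Lem.~2.10, arXiv version]{ABD} for special functions of bounded variation), and the easy inequality is derived from it as in \cite{ABD}.
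A direction field times a vertically shifted bump is used in \cite{DW} for the diffuse part of $Du$.
Our profile is essentially the derivative of a distance function for the metric $\tau(|s-t|)$, and testing with distance functions is familiar from Ambrosio's theory of metric space valued $\BV$ functions \cite{Am}.
The simplification comes from combining this profile with a freely chosen shift.

\subsection{Preliminaries}

Throughout, $\Omega,V\subset\R^n$ are bounded Lipschitz domains with $\overline\Omega\subset V$.
We write $\hd^k$ for Hausdorff measure, $\restr$ for the restriction of a measure, and $C_0^\infty$ for smooth functions with compact support, and we set $\infty\cdot0=0$.

Let $u\in\BV(V)$ have approximate discontinuity set $S_u$.
Outside $S_u$, both $u^-$ and $u^+$ denote the approximate limit of $u$.
On $S_u$ they denote the one-sided limits $u^-<u^+$, which exist outside a set that is null for $\hd^{n-1}$ and $|Du|$ (on that set we put $u^\pm=0$).
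The functions $u^\pm$ are Borel.
With $[u]=u^+-u^-$ and a unit normal $\nu_u$ one has
\begin{equation}\label{eq:jump}
Du\restr S_u=[u]\,\nu_u\,\hd^{n-1}\restr S_u,
\end{equation}
see \cite[\S\,3.6--3.9]{AFP}.
The proof of the lifting identity uses two more textbook facts.
\begin{itemize}
\item \emph{Chain rule} \cite[Thm.~3.96 and 3.99]{AFP}.
If $F:\R\to\R$ is Lipschitz, then $F\circ u\in\BV(V)$, the derivative $F'(u^-)$ exists $|Du|$-almost everywhere outside $S_u$, and the diffuse and jump parts of $D(F\circ u)$ are the two terms in
\begin{equation}\label{eq:chain}
D(F\circ u)=F'(u^-)\,Du\restr(V\setminus S_u)+\big(F(u^+)-F(u^-)\big)\nu_u\,\hd^{n-1}\restr S_u .
\end{equation}
For the lifting identity we only need smooth $F$.
\item \emph{Almost everywhere approximation} (Lusin's theorem and mollification).
If $\mu$ is a finite Borel measure on $V$, then every Borel map $w:V\to\R^N$ is the $\mu$-almost everywhere limit of maps $w_j\in C_0^\infty(V;\R^N)$.
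If $|w|\leq1$, one can take $|w_j|\leq1$.
\end{itemize}

\section{Functional lifting with a single shifted profile}

We define the functionals in Section~\ref{sec:setting} and prove the lifting identity in Section~\ref{sec:identity}.
Section~\ref{sec:range} treats the minimization over images and Section~\ref{sec:duality} its convexification.

\subsection{Costs of images and of surfaces}\label{sec:setting}

We work with subadditive transportation costs as in \cite{BW}.

\begin{definition}[Transportation cost]\label{def:cost}
We call $\tau:[0,\infty)\to[0,\infty)$ a \emph{transportation cost} if it is non-decreasing, subadditive and lower semi-continuous with $\tau(0)=0$ and $\tau\not\equiv0$.
We set
\[
\tau'(0)=\sup_{m>0}\frac{\tau(m)}m\in(0,\infty].
\]
\end{definition}

This includes the concave costs of \cite{DW}, for which $\tau'(0)$ is the right derivative at zero (taken to be positive there as well).
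In particular, $\tau$ may have infinite slope or a discontinuity at zero.

\begin{definition}[Feasible fields and cost functionals]
A bounded Borel field $\phi=(\phi^x,\phi^s):V\times\R\to\R^n\times\R$ is \emph{feasible} if
\begin{equation}\label{eq:constraints}
\phi^s(x,s)\geq0,\qquad
|\phi^x(x,s)|\leq\tau'(0),\qquad
\left|\int_{s_1}^{s_2}\phi^x(x,t)\dd t\right|\leq\tau(s_2-s_1)
\end{equation}
for all $x$, $s$ and $s_1<s_2$.
Let $\K$ be the set of feasible fields in $C_0^\infty(V\times\R;\R^n\times\R)$.
For $u\in\BV(V)$ let $1_u$ be the characteristic function of $\{(x,s)\in V\times\R\mid s<u(x)\}$.
The \emph{image-based} and the \emph{surface-based cost} of $u$ are
\[
\E(u)=\int_{S_u\cap\overline\Omega}\tau([u])\dd\hd^{n-1}+\tau'(0)\,|Du|(\overline\Omega\setminus S_u),
\qquad
\G(1_u)=\sup_{\phi\in\K}\int_{\overline\Omega\times\R}\phi\cdot\dd D1_u .
\]
\end{definition}

\subsection{The lifting identity}\label{sec:identity}

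We first express the flux through the graph of $u$ by means of the vertical averages
\[
\langle\psi\rangle(x)=\int_0^1\psi\big(x,u^-(x)+t[u](x)\big)\dd t .
\]

\begin{lemma}[Flux through a graph]\label{lem:flux}
For $u\in\BV(V)$, the derivative $D1_u$ is a finite measure, and every bounded Borel field $\phi$ satisfies
\begin{equation}\label{eq:flux}
\int_{V\times\R}\phi\cdot\dd D1_u=\int_V\langle\phi^x\rangle\cdot\dd Du-\int_V\phi^s(x,u(x))\dd x .
\end{equation}
In particular, the same formula holds with $\overline\Omega$ in place of $V$.
\end{lemma}

\begin{proof}
The right-hand side is the integral of $\phi$ against a finite vector measure.
A distribution on $V\times\R$ is determined by its values on products of test functions, so it suffices to consider $\phi(x,s)=f(s)(\xi(x),\eta(x))$ with $f,\xi,\eta$ of class $C_0^\infty$.
For $F(t)=\int_{-\infty}^tf\dd s$, integration in $s$ gives
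\[
-\int_{V\times\R}1_u\dive\phi\dd x\dd s
=-\int_V\big(F(u)\dive\xi+f(u)\eta\big)\dd x
=\int_V\xi\cdot\dd D(F\circ u)-\int_Vf(u)\eta\dd x ,
\]
and $D(F\circ u)=\langle f\rangle Du$ by \eqref{eq:jump} and \eqref{eq:chain}.
\end{proof}

Next we smooth the cost.
Extend $\tau$ by zero to $(-\infty,0)$, fix $\rho\in C_0^\infty((0,1))$ with $\rho\geq0$ and unit integral, and define for $k=1,2,\ldots$
\[
\tau_k(m)=\int_0^1\tau\big(\min\{m-t/k,\,k\}\big)\rho(t)\dd t,\qquad m\in\R .
\]

\begin{lemma}[Smooth profiles]\label{lem:profile}
For any transportation cost $\tau$ we have
\begin{enumerate}
\item[(a)] $\tau_k(0)=0$ and $\tau_k'\in C_0^\infty(\R)$,
\item[(b)] $0\leq\tau_k(b)-\tau_k(a)\leq\tau(b-a)$ for all $a\leq b$, and hence $0\leq\tau_k'\leq\tau'(0)$,
\item[(c)] $\tau_k\to\tau$ pointwise and $\max\tau_k'\to\tau'(0)$ as $k\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\tau_k$ is a mollification of $\tau(\min\{\cdot,k\})$. It vanishes on $(-\infty,0]$ and is constant on $[k+1,\infty)$.

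(b) We have $0\leq\tau(b)-\tau(a)\leq\tau(b-a)$, where the upper bound follows from subadditivity if $a\geq0$ and from monotonicity if $a<0$.
These bounds on increments persist under composition with the non-decreasing $1$-Lipschitz map $m\mapsto\min\{m-t/k,k\}$ and under averaging in $t$.

(c) Being non-decreasing and lower semi-continuous, $\tau$ is left-continuous, so $\tau_k\to\tau$.
The second limit follows from $\tau'(0)\geq\max\tau_k'\geq\tau_k(m)/m\to\tau(m)/m$ for every $m>0$.
\end{proof}

\begin{theorem}[Lifting identity]\label{thm:identity}
Let $\tau$ be a transportation cost and $u\in\BV(V)$. Then
\[
\E(u)=\G(1_u).
\]
Moreover, $\int_{\overline\Omega\times\R}\phi\cdot\dd D1_u\leq\E(u)$ for every feasible field $\phi$, smooth or not.
\end{theorem}

\begin{proof}
A feasible $\phi$ has $\phi^s\geq0$, and $|\langle\phi^x\rangle|$ is at most $\tau([u])/[u]$ at jump points and at most $\tau'(0)$ outside $S_u$.
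By Lemma~\ref{lem:flux} and \eqref{eq:jump} its flux is at most $\E(u)$.
In particular $\G(1_u)\leq\E(u)$.

For the converse, fix $k$ and a point $r$ at which $\tau_k'$ is maximal.
Write $Du=\xi|Du|$ with a Borel unit vector field $\xi$, and set
\[
w=u^-\ \text{ on }S_u,\qquad w=u^--r\ \text{ on }V\setminus S_u .
\]
Choose $w_j$ and $\xi_j$ of class $C_0^\infty$ on $V$ with $|\xi_j|\leq1$ such that $w_j\to w$ and $\xi_j\to\xi$ almost everywhere with respect to $|Du|$.
By Lemma~\ref{lem:profile}(a) and (b), the fields
\[
\phi_j(x,s)=\big(\tau_k'(s-w_j(x))\,\xi_j(x),\,0\big)
\]
belong to $\K$.
Since $\tau_k'$ is bounded and continuous, the functions $\langle\phi_j^x\rangle\cdot\xi$ are uniformly bounded and converge $|Du|$-almost everywhere to
\[
\int_0^1\tau_k'\big(u^--w+t[u]\big)\dd t=
\begin{cases}
\tau_k([u])/[u]&\text{on }S_u,\\
\max\tau_k'&\text{on }V\setminus S_u .
\end{cases}
\]
Lemma~\ref{lem:flux}, dominated convergence and \eqref{eq:jump} thus yield
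\[
\G(1_u)\geq\lim_{j\to\infty}\int_{\overline\Omega}\langle\phi_j^x\rangle\cdot\xi\dd|Du|
=\int_{S_u\cap\overline\Omega}\tau_k([u])\dd\hd^{n-1}+(\max\tau_k')\,|Du|(\overline\Omega\setminus S_u).
\]
Letting $k\to\infty$, we obtain $\G(1_u)\geq\E(u)$ from Lemma~\ref{lem:profile}(c) and Fatou's lemma, whether or not $\E(u)$ is finite.
\end{proof}

\begin{remark}[Role of the shift]
The functions $w_j$ need not approximate $u$ in $L^1(V)$ or have bounded gradients, since neither the constraints nor the flux contain a derivative of $w_j$.
For this reason the geometry of $S_u$ never enters the construction.
\end{remark}

\begin{example}[Steiner cost]
If $\tau(m)=1$ for all $m>0$, then $\tau_k'(s)=k\rho(ks)$.
Over a jump, this bump of unit mass is placed just above $u^-$, so every jump of height at least $1/k$ is charged the cost $1$.
Elsewhere its peak is placed on the graph, so diffuse variation is charged at the rate $k\max\rho\to\infty$.
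\end{example}

\subsection{Restriction to images of bounded range}\label{sec:range}

We now impose boundary values and prove the remaining assertions of \cite[Thm.~2.2]{DW}.

\begin{definition}[Admissible images and restricted cost]\label{def:admissible}
Given $M\geq0$ and $u_0\in\BV(V;[0,M])$, set
\[
\A=\{u\in\BV(V)\mid u=u_0\text{ on }V\setminus\overline\Omega\},\qquad
\A_M=\A\cap\BV(V;[0,M]).
\]
Let $\tilde\K$ consist of the continuous fields on $\overline\Omega\times[0,M]$ that satisfy \eqref{eq:constraints} for $x\in\overline\Omega$ and $s,s_1,s_2\in[0,M]$.
For $v\in\BV_{\mathrm{loc}}(V\times\R)$ define
\[
\tilde\G(v)=\sup_{\phi\in\tilde\K}\int_{\overline\Omega\times[0,M]}\phi\cdot\dd Dv .
\]
\end{definition}

\begin{example}[Boundary data of branched transport]
In \cite{DW}, $\Omega\subset\R^2$ is convex, $V$ is its $1$-neighbourhood, and the source $\mu_+$ and sink $\mu_-$ are nonnegative measures on $\partial\Omega$ of equal finite mass.
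Order $\partial\Omega$ counterclockwise from a base point, and let $W_y$ be the set of points in $V\setminus\overline\Omega$ whose nearest point on $\partial\Omega$ comes after $y$.
The datum $u(\mu_+,\mu_-)$ of \cite{DW}, extended by zero to $\Omega$, is the superposition of characteristic functions
$u_0=\int_{\partial\Omega}\chi_{W_y}\dd(\mu_+-\mu_-)(y)$.
It lies in $\BV(V)$, because the boundary of $W_y$ in $V$ is covered by $\partial\Omega$ and two unit segments.
In \cite[Thm.~2.2]{DW} it is normalized to take values in $[0,M]$, so Definition~\ref{def:admissible} covers that setting.
\end{example}

For $M>0$ we will use the bounds
\begin{equation}\label{eq:coercive}
\tau'(0)\geq c\quad\text{and}\quad\tau(m)\geq cm\ \text{ on }[0,M],\qquad\text{where }c=\frac{\tau(M)}{2M}>0 .
\end{equation}
Indeed, $\tau(M)\leq\lceil M/m\rceil\tau(m)\leq2M\tau(m)/m$ for $0<m\leq M$, and $\tau(M)=0$ would force $\tau\equiv0$.

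\begin{theorem}[Minimization over images of bounded range]\label{thm:range}
Let $\tau$ be a transportation cost, $M\geq0$ and $u_0\in\BV(V;[0,M])$.
Then the following minima exist, are finite, and satisfy
\[
\min_{u\in\A}\G(1_u)=\min_{u\in\A_M}\G(1_u)=\min_{u\in\A_M}\tilde\G(1_u).
\]
\end{theorem}

\begin{proof}
Composition with $F(t)=\min\{\max\{t,0\},M\}$ maps $\A$ into $\A_M$.
By \eqref{eq:chain} it increases neither the jump heights nor the diffuse variation, and so it does not increase $\E(u)=\G(1_u)$.
Thus the first two infima agree.

For $u\in\A_M$, the measure $D1_u$ is concentrated on $V\times[0,M]$ by \eqref{eq:flux}.
Fields in $\K$ restrict to fields in $\tilde\K$, and fields in $\tilde\K$ extend by zero to feasible fields.
Theorem~\ref{thm:identity} therefore gives $\G(1_u)\leq\tilde\G(1_u)\leq\E(u)=\G(1_u)$, so the last two problems are identical.

It remains to find a minimizer of finite cost in $\A_M$.
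If $M=0$, then $\A_M=\{0\}$, so let $M>0$.
The admissible image that vanishes in $\Omega$ has cost at most $\tau(M)\hd^{n-1}(\partial\Omega)<\infty$.
By \eqref{eq:coercive} we have $c|Du|(\overline\Omega)\leq\E(u)$ on $\A_M$.
Hence a minimizing sequence is bounded in $\BV(V)$, and by the compact embedding into $L^1(V)$ a subsequence converges in $L^1(V)$ to an element of $\A_M$.
For $\phi\in\K$ and $u\in\A$, the function $1_u-1_{u_0}$ vanishes outside $\overline\Omega\times\R$, so that
\[
\int_{\overline\Omega\times\R}\phi\cdot\dd D1_u
=\int_{\overline\Omega\times\R}\phi\cdot\dd D1_{u_0}-\int_V\int_{u_0(x)}^{u(x)}\dive\phi\dd s\dd x .
\]
The right-hand side is $L^1$-continuous in $u$.
Thus $u\mapsto\G(1_u)$ is lower semi-continuous on $\A$, and the limit is a minimizer.
\end{proof}

\subsection{Strong duality for the convexified problem}\label{sec:duality}

The proof of \cite[Thm.~2.2]{DW} is now complete.
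The duality theorem accompanying it is obtained in \cite{DW} by computing Fenchel conjugates.
This computation can be replaced by the following special case of the minimax theorem \cite{Si}.
Let $X$ and $Y$ be nonempty convex subsets of Hausdorff topological vector spaces, with $X$ compact, and let $L:X\times Y\to\R$ be affine and continuous in each variable separately.
Then $\min_X\sup_YL=\sup_Y\min_XL$.

\begin{definition}[Convexified and predual problem]
For $M>0$ let $Q=\Omega\times(0,M)$, let $\nu$ be its outer normal, and let $g$ be the trace of $1_{u_0}$ on $\partial Q$ from outside. We set
\begin{align*}
\C&=\{v\in\BV_{\mathrm{loc}}(V\times\R;[0,1])\mid v=1_{u_0}\text{ outside }\overline Q\},\\
\D(\phi)&=\int_{\partial Q}g\,\phi\cdot\nu\dd\hd^n-\int_Q\max\{0,\dive\phi\}\dd x\dd s .
\end{align*}
\end{definition}

\begin{theorem}[Strong duality]\label{thm:duality}
Let $\tau$ be a transportation cost, $M>0$ and $u_0\in\BV(V;[0,M])$.
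Then $\tilde\G$ attains its minimum on $\C$, and
\[
\min_{v\in\C}\tilde\G(v)
=\sup_{\phi\in\tilde\K}\inf_{v\in\C}\int_{\overline Q}\phi\cdot\dd Dv
=\sup_{\phi\in\tilde\K\cap C^1(\overline Q;\R^{n+1})}\D(\phi).
\]
\end{theorem}

\begin{proof}
Take $X=L^\infty(Q;[0,1])$ with the weak-* topology, $Y=\tilde\K\cap C^1(\overline Q;\R^{n+1})$ with the $C^1$-norm, and
\[
L(v,\phi)=\int_{\partial Q}g\,\phi\cdot\nu\dd\hd^n-\int_Qv\dive\phi\dd x\dd s .
\]
By the trace and gluing theorems for $\BV$ functions \cite[\S\,3.8]{AFP}, each $v\in X\cap\BV(Q)$ extends to an element of $\C$, and $\int_{\overline Q}\phi\cdot\dd Dv=L(v,\phi)$ for $v\in\C$ and $\phi\in Y$.
Since $\min_XL(\cdot,\phi)=\D(\phi)$, we get
\[
d:=\sup_Y\D\leq\sup_{\phi\in\tilde\K}\inf_{v\in\C}\int_{\overline Q}\phi\cdot\dd Dv\leq\inf_{\C}\tilde\G<\infty,
\]
where finiteness follows from Theorem~\ref{thm:range}.
The minimax theorem provides $\bar v\in X$ with $\sup_YL(\bar v,\cdot)=d$.

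By \eqref{eq:coercive}, $\tilde\K$ contains the closed $C^0$-ball of radius $c$ around the constant field $e=(0,c)$.
This has two consequences.
First,
\[
-\int_Q\bar v\dive\psi\dd x\dd s=L(\bar v,e+\psi)-L(\bar v,e)\leq d-L(\bar v,e)
\]
for all $\psi\in C_0^\infty(Q;\R^{n+1})$ with $|\psi|\leq c$.
Hence $\bar v\in\BV(Q)$, and we may regard $\bar v$ as an element of $\C$.
Second, the convex set $\tilde\K$ has nonempty interior in $C^0$, so its interior is dense in it.
As $C^1$ is dense in $C^0$, the set $Y$ is uniformly dense in $\tilde\K$.
Therefore $\tilde\G(\bar v)=\sup_YL(\bar v,\cdot)=d$, which proves all claims.
\end{proof}

\section{Discussion}

The proof of Theorem~\ref{thm:identity} relies on two features of the constraints.
They do not couple different base points $x$, and they are invariant under translations in $s$.
As a result, one profile can be shifted freely over each base point.
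Costs that depend on $u^-$ and $u^+$ separately, rather than on their difference, lack the second feature and are not covered here.

Two neighbouring questions lie outside the scope of this note.
The identification of $\E(u)$ with the planar branched transport cost of the rotated gradient of $u$ is deduced in \cite[Thm.~2.1]{DW} directly from a representation formula in \cite{BW}; we have neither used nor reproved it.
We also make no claim about the tightness of the convexification, that is, whether the minima in Theorems~\ref{thm:range} and~\ref{thm:duality} agree.
For the classical Mumford--Shah functional, tightness holds in one dimension \cite{Ch}, while a recent preprint exhibits a gap in the plane \cite{CP}.

\end{document}
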